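# Locally Optimal Wavelet Estimations under Severely Ill-Posed Noises: The Role of Supports and Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a density $f$ from an i.i.d. sample of $f*\varphi$. The noise is known and severely ill-posed of order $\alpha$: $|\widehat\varphi|$ has two-sided exponential bounds, and $|\widehat\varphi'|$ has an upper one. We determine the local minimax rate at every $f\in B^s_{r,q}(L)$ with $s>1+1/r$, for $L^p$ risk ($1\le p<\infty$) on a bounded interval near which $f$ is bounded away from zero. The rate is given by an extremal problem for subharmonic functions with obstacle $\ln^+(1/f)$. One nonlinear wavelet estimator attains it without knowing the smoothness, the support or the tails of $f$. Linear estimators with bounded risk on a large Besov ball cannot improve on the classical rate near any such $f$. As an application, we show that supports of bounded Lebesgue measure do not improve the classical worst-case rate, which supplies a lower bound missing from Li and Liu (2013). For $\alpha>1$, however, individual supports of finite measure produce every power of $\ln n$ strictly between the classical rate and the rate for compact support.

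## 1. Introduction and Preliminary

In density deconvolution one observes i.i.d. copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$ and estimates the density $f$ of $X$. The noise $\epsilon$ is independent of $X$ and has a known density $\varphi$. It is called severely ill-posed when $\widehat\varphi(t)$ decays like $e^{-c|t|^\alpha}$.

Carroll and Hall [1] and Fan [2] showed that the worst-case rates are then logarithmic. Wavelet estimators were studied by Pensky and Vidakovic [3], Fan and Koo [4], and Lounici and Nickl [5]. For $L^p$ risk over Besov balls, Li and Liu [6] obtained the rate $(\ln n)^{-s'p/\alpha}$, where $s':=s-(1/r-1/p)_+$. Their estimator is linear, and they concluded that nonlinear estimators are unnecessary. When $r>p$, their upper bound assumes $|\operatorname{supp}f|\le M$, whereas their lower bound perturbs a Cauchy density. This leaves open what information on the support is worth, and more generally which densities are hard to estimate.

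We answer both questions. Throughout,
$$\Lambda:=\ln n,\qquad T:=\Lambda^{1/\alpha},\qquad D:=\Lambda+T .$$
For $w:\mathbb R\to[0,\infty)$, let $\mathcal V_n(w)$ be the set of subharmonic functions $v$ on $\mathbb C$ such that
$$v(x+iy)\le \Lambda+T|y|,\qquad v(x)\le\ln^+\frac1{w(x)}\qquad(x,y\in\mathbb R).\tag{1}$$
Define the *resolution*
$$N_n(w,x):=\sup_{v\in\mathcal V_n(w)}v(x+i),\qquad N_n(w):=N_n(w,0).\tag{2}$$
Since $T|y|\in\mathcal V_n(w)$, one has $T\le N_n(w,x)\le D$.

Let $s>1+1/r$, and let $f\in B^s_{r,q}(L)$ be bounded away from zero on $[-2,2]$. Under the noise conditions (N1) and (N2) below, our main result (Theorem 10) is
$$\inf_{f_n}\ \sup_{g\in B^s_{r,q}(2L),\ f/2\le g\le 2f}E_g\|f_n-g\|^p_{L^p[-1,1]}\ \sim\ N_n(f)^{-s'p}.\tag{3}$$
The estimators in (3) may depend on $f$. Nevertheless, a single estimator depending only on $\varphi$ attains the rate for all $f$. Other intervals are covered by an affine change of variable.

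The classical rate corresponds to $N_n=T$. For Gaussian noise, Section 4 gives the following orders for classes with a prescribed support. Each support also contains $(-3,3)$.

| Support | Order of the resolution |
|---|---|
| the whole line | $(\ln n)^{1/2}$ |
| intervals of radius $k^{-2}$ around the integers $k\ne0$ | $(\ln n)^{1/2}$ |
| intervals of radius $e^{-\lambda\lvert k\rvert}/4$ around the integers $k$ | $(\ln n)^{1-\theta/2}$, where $\lambda\theta\tan(\pi\theta/2)=\pi$ |
| a bounded interval | $\ln n/\ln\ln n$ |

The closest earlier work is Meister's [7], which found faster rates for classes of compactly supported or rapidly decaying densities. Powers of $\ln n/\ln\ln n$ also appear in Gassiat, Le Corff and Lehéricy [8] for unknown noise, and in Wu and Yang [9] for Wasserstein loss. Those papers treat particular classes. To our knowledge, neither the rate at an arbitrary density nor the rate for an arbitrary support was known.

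Several ideas are borrowed. That positivity can improve resolution is a theme of [10]. Measuring difficulty at one function by its hardest alternative follows [11]. Our estimator combines Donoho's optimal recovery view of soft thresholding [12] with strict bounds for linear functionals [13]. The Cauchy transform argument in Lemma 5 comes from the classical moment problem and weighted approximation [14], and (2) is a relative of the weighted extremal functions in [15].

We now fix notation. Put $\widehat f(t)=\int f(x)e^{-itx}dx$, and similarly for measures. Let $\phi,\psi$ be real Meyer scaling and wavelet functions with $C^\infty$ Fourier transforms. Write $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$ for $j\ge0$, $\psi_{-1,k}=\phi(\cdot-k)$, and $\beta_{jk}=\int f\psi_{jk}$. Then $\widehat{\psi_{jk}}$ vanishes for $|t|>(8\pi/3)2^j$, and also for $|t|<(2\pi/3)2^j$ if $j\ge0$.

The entire functions $\psi^\pm(z):=(2\pi)^{-1}\int_{\pm t>0}\widehat\psi(t)e^{itz}dt$ satisfy $\psi=2\operatorname{Re}\psi^\pm$ on $\mathbb R$. Integration by parts gives, for $y\ge0$ and every $m$,
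$$|\psi^+(x+iy)|\le \frac{C_me^{-2y}}{(1+|x|)^m},\qquad|\psi^-(x+iy)|\le \frac{C_me^{9y}}{(1+|x|)^m}.\tag{4}$$

Let $\|\cdot\|_{srq}$ be the norm of the Besov space $B^s_{r,q}(\mathbb R)$. The ball $B^s_{r,q}(L)$ consists of the densities with $\|f\|_{srq}\le L$. Its subset $B^s_{r,q}(L,M)$ consists of those whose support has Lebesgue measure at most $M$. We always assume
$$1\le p<\infty,\qquad 1\le r,q\le\infty,\qquad s>1/r,$$
and use continuous versions of densities. The norm of $L^p(I)$, $I:=[-1,1]$, is written $\|\cdot\|_{p,I}$.

The symbols $\lesssim,\gtrsim,\sim$ denote inequalities up to constants, for $n\ge n_0$. The constants and $n_0$ may depend on $\varphi$ and on fixed numerical parameters, but not on the individual density or weight. A quantity is *negligible* if it is $O(D^{-K})$ for every $K$, or equivalently $O(T^{-K})$ for every $K$.

**Lemma 1** (see [16]). *For $1\le p\le\infty$,*
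$$\Big\|\sum_k\lambda_k\psi_{jk}\Big\|_p\sim2^{j(1/2-1/p)}\|\lambda\|_p,\qquad\|f\|_{srq}\sim\big\|\{2^{j(s+1/2-1/r)}\|\beta_{j\cdot}\|_r\}_{j\ge-1}\big\|_q .$$
*Moreover, $W^m_r\subset B^s_{r,q}\subset C^\kappa$ continuously, for integers $m>s$ and nonintegers $\kappa\in(0,s-1/r)$.*

**Lemma 2** (Hörmander [17, Theorem 4.4.2]). *Let $V\not\equiv-\infty$ be subharmonic on $\mathbb C$, and let $\int|g|^2e^{-V}dA<\infty$, where $dA$ is area measure. Then $\bar\partial u=g$ has a solution with*
$$\int|u|^2e^{-V}(1+|z|^2)^{-2}dA\le\int|g|^2e^{-V}dA .$$

We use standard facts on subharmonic functions from [18]. For instance, if $v\in\mathcal V_n(w)$, then $v-T|y|$ is subharmonic and bounded above in each half-plane. Hence, for $y\neq0$,
$$v(x+iy)\le T|y|+\frac1\pi\int_{\mathbb R}\frac{|y|\,v^+(t)}{(x-t)^2+y^2}\,dt.\tag{5}$$
We also write $S(z):=\sin z/z$. It satisfies $|S(z)|\le e^{|y|}\min\{1,2/(1+|z|)\}$ and $S(i)>1$.

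**Lemma 3.** *If $w_1(x)\ge K^{-1}(1+|x|)^{-K}\min\{1,w_2(x)\}^K$ for some $K\ge1$, then $N_n(w_1)\lesssim N_n(w_2)$.*

*Proof.* For $v\in\mathcal V_n(w_1)$, the function $(K+1)^{-1}[v+K\ln|S|-\ln(2^KK)]$ belongs to $\mathcal V_n(w_2)$. Evaluate it at $i$ and use $N_n(w_2)\ge1$. □

Our assumptions on the noise are the following, with positive $\alpha,c_1,c_2,C$.

(N1) $|\widehat\varphi(t)|\ge C^{-1}e^{-c_1|t|^\alpha}$.

(N2) $\widehat\varphi$ is locally absolutely continuous and $|\widehat\varphi(t)|+|\widehat\varphi'(t)|\le Ce^{-c_2|t|^\alpha}$ (a.e.).

These are the conditions of [6], except that the two exponential constants may differ. Gaussian and Cauchy noises satisfy them.

Section 2 defines the estimator and bounds its risk. Section 3 proves the matching lower bound and a lower bound for linear estimators. Section 4 computes the resolution for several supports and tails, and Section 5 contains some remarks.

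## 2. Upper Bound

Assume (N1). Put $b_0:=(16c_1)^{-1/\alpha}$, $\tau:=b_0T$, and
$$\Phi_n(t):=\frac1{n\widehat\varphi(t)}\sum_{l=1}^ne^{-itY_l}.$$
Consider the convex set of probability measures that fit the data,
$$\mathcal C_n:=\Big\{\mu:\ \frac1{2\pi}\int_{-\tau}^{\tau}|\widehat\mu-\Phi_n|^2dt<n^{-1/2}\Big\}.$$
For each $(j,k)$, the set $\{\int\psi_{jk}d\mu:\mu\in\mathcal C_n\}$ is an interval. Let $\widetilde\beta_{jk}$ be the point of its closure nearest to zero. Set $\widetilde\beta_{jk}=0$ if $\mathcal C_n=\emptyset$ or $2^j>D$. Our estimator is
$$f_n^*:=\sum_{j\ge-1}\sum_{k\in\mathbb Z}\widetilde\beta_{jk}\psi_{jk}.\tag{6}$$

The set $\mathcal C_n$ is weakly open. Thus the endpoints of the intervals can be computed over a countable dense family of measures, and $f_n^*$ is measurable. Also $|\widetilde\beta_{jk}|\le|\int\psi_{jk}d\mu|$ for any $\mu\in\mathcal C_n$. It follows that $\|\widetilde\beta_{j\cdot}\|_1\lesssim2^{j/2}$ and $\|f_n^*\|_p\lesssim D$.

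By (N1), $E|\Phi_n(t)-\widehat f(t)|^2\lesssim n^{-7/8}$ for $|t|\le\tau$. Markov's inequality gives
$$P(f\notin\mathcal C_n)\lesssim n^{-1/4}.\tag{7}$$
Suppose $f,\mu\in\mathcal C_n$ and put $\nu:=\mu-f\,dx$. By the Paley–Wiener theorem and the Cauchy–Schwarz inequality,
$$\Big|\int g\,d\nu\Big|\le2n^{-1/4}\|g\|_2\quad\text{for entire }g\in L^2(\mathbb R)\text{ of exponential type at most }\tau.\tag{8}$$

The next two lemmas use the positivity of $\mu$ to extend this control to higher frequencies. A function $w:\mathbb R\to[0,1]$ with Lipschitz constant at most $1$ will be called an *envelope*.

**Lemma 4.** *Let $w$ be an envelope, $N=N_n(w)$, $0<a<1$ and $|z_0-i|\le1/4$. There is an entire function $G$ with $G(z_0)=1$ such that*
$$|G(z)|\lesssim \frac{Dn^ae^{(aT+4)|y|}}{1+|z|},\qquad\int_{\mathbb R}|G|^2w^{1+2a}dx\lesssim De^{-aN/5}.\tag{9}$$

*Proof.* Take $v\in\mathcal V_n(w)$ with $v(i)\ge N/2$. Replace $v$ by $v^+$, and then by its Poisson modification in the disc $|z-i|<3/4$. Both steps preserve (1) and do not decrease $v$. Harnack's inequality now gives $v\ge N/10$ for $|z-i|\le1/2$.

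Let $\chi_0$ be a smooth cutoff supported in $|z-z_0|\le1/4$ and equal to $1$ for $|z-z_0|\le1/8$. Solve $\bar\partial u=\bar\partial\chi_0/(z-z_0)$ by Lemma 2 with $V=2av$. Then $G_0:=\chi_0-(z-z_0)u$ is entire, $G_0(z_0)=1$, and
$$\int|G_0|^2e^{-2av}(1+|z|^2)^{-3}dA\lesssim e^{-aN/5}.\tag{10}$$
Put $G:=G_0S^4/S(z_0)^4$. The first bound in (9) follows from (1), (10), and the mean value inequality for $|G_0|^2$ on discs of radius $1/D$.

For the second bound, let $\Omega:=\{\xi+i\eta:|\eta|<w(\xi)/D\}$. On the disc with center $\xi$ and radius $\rho=w(\xi)/2$ one has $v\le D$, and on its real diameter $v\le\ln(2/w(\xi))$. In a half-disc, the arc has harmonic measure $(4/\pi)\arctan(|\eta|/\rho)$ at $\xi+i\eta$. Therefore $v(\xi+i\eta)\le\ln(1/w(\xi))+C$ on $\Omega$, and (10) yields
$$\int_\Omega|G_0(\zeta)|^2w(\operatorname{Re}\zeta)^{2a}(1+|\zeta|^2)^{-3}dA\lesssim e^{-aN/5}.\tag{11}$$

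If $w(x)>0$, the disc $B_x$ with center $x$ and radius $w(x)/(2D)$ lies in $\Omega$, and $w(\operatorname{Re}\zeta)\sim w(x)$ on it. Moreover,
$$|G_0(x)|^2\lesssim D^2w(x)^{-2}\int_{B_x}|G_0|^2dA .$$
Multiply this by $w(x)^{1+2a}(1+|x|)^{-8}$ and integrate in $x$. For fixed $\zeta$, the set $\{x:\zeta\in B_x\}$ has measure $\lesssim w(\operatorname{Re}\zeta)/D$. Fubini's theorem and (11) finish the proof. □

**Lemma 5.** *Let $f\le Aw^\gamma$, where $w$ is an envelope and $\gamma>1$. There is a constant $c_0\in(0,1]$ with the following property. If $f,\mu\in\mathcal C_n$ and $\nu=\mu-f\,dx$, then $\int\psi_{jk}d\nu$ is negligible, uniformly over $\mu$ and over all $x_0,j,k$ with*
$$2^j\le c_0N_n(w,x_0),\qquad|2^{-j}k-x_0|\le2 .$$

*Proof.* We use membership in $\mathcal C_n$ only through (8), which is translation invariant. Allowing $k$ to be real, we may take $x_0=0$. Write $N=N_n(w)$.

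If $2^j\le3\tau/(8\pi)$, the claim follows from (8). We choose $c_0\le3b_0/(16\pi)$, so that this covers the case $N\le2T$. It remains to consider $2^j>3\tau/(8\pi)$ and $N>2T$. Then $N\le\Lambda+T\le2\Lambda$.

*Step 1: the Cauchy transform is small near $i$.* Define
$$F(z):=\int\frac{d\nu(x)}{x-z}\qquad(\operatorname{Im}z>0).$$
Fix $z_0$ with $|z_0-i|\le1/4$. Take $G$ from Lemma 4 with $a=\min\{(\gamma-1)/2,\ b_0/4,\ 1/20\}$. For large $n$, $2(aT+4)\le\tau$, so (8) applies to $G(z)\overline{G(\bar z)}$. Since $\mu\ge0$, we have $|\nu|\le\mu+f\,dx=\nu+2f\,dx$. Hence
$$\int|G|^2d|\nu|\le2\int|G|^2f\,dx+\int|G|^2d\nu\lesssim De^{-aN/5}+D^2n^{2a-1/4}.$$
Because $G(z_0)=1$,
$$F(z_0)=\int\frac{G(x)}{x-z_0}d\nu(x)-\int\frac{G(x)-G(z_0)}{x-z_0}d\nu(x).$$
Estimate the first integral by the Cauchy–Schwarz inequality and the second by (8). This gives
$$|F(z_0)|\lesssim D^{1/2}e^{-aN/10}+n^{-1/20}.$$
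As $T\le N\le2\Lambda$, we conclude that $|F|\le e^{-cN}$ on $|z-i|\le1/4$, for some $c>0$ and large $n$.

*Step 2: propagation towards the real line.* The function $F(z+i/D)/(2D)$ is bounded by $1$ in the upper half-plane and by $e^{-cN}$ on $|z-i|\le1/8$. Outside this disc, the maximum principle bounds the logarithm of its modulus by $-c'N\ln|(z+i)/(z-i)|$. Using $N\le D$, we obtain a constant $c_3>0$ such that
$$|F(x+iy)|\lesssim De^{-c_3Ny}\qquad(|x|\le3,\ \ 1/D\le y\le1/2).\tag{12}$$

*Step 3: wavelet coefficients.* We also require $c_0\le c_3/10$. Fix $K\ge1$ and put $y=K2^{-j}\ln D$, which lies in $[1/D,1/2]$ for large $n$. Since $\psi^-$ decays in the lower half-plane, Cauchy's formula gives
$$\int\psi^-_{jk}\,d\nu=\frac1{2\pi i}\int_{\mathbb R+iy}\psi^-_{jk}(z)F(z)\,dz .$$
By (4) and (12), the part $|x|\le3$ is $\lesssim D^{9K}\cdot D\cdot D^{-10K}=D^{1-K}$. On the rest of the line, $|F|\le2D$ and $|x-2^{-j}k|\ge1$. That part is therefore $\lesssim D^{9K+1}2^{j/2-jm}$ for every $m\geq 2$, which is negligible because $2^j\gtrsim T$. Since $K$ is arbitrary and $\psi=2\operatorname{Re}\psi^-$, the lemma follows. □

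**Theorem 6.** *Let $\varphi$ satisfy (N1), and let $f\in B^s_{r,q}(L)$ with $s>1/r$.*

(i) *If $f\le Aw^\gamma$ for an envelope $w$ and some $\gamma>1$, then*
$$E\|f^*_n-f\|_{p,I}^p\lesssim N_n(w)^{-s'p}.$$

(ii) *If in addition $p>1$, and either $r\le p$ or $f\in B^s_{r,q}(L,M)$, then*
$$E\|f^*_n-f\|_p^p\lesssim\big[\inf_xN_n(w,x)\big]^{-s'p}.$$

(iii) *If $s>1+1/r$, then every $f\in B^s_{r,q}(L)$ satisfies*
$$E\|f^*_n-f\|_{p,I}^p\lesssim N_n(f)^{-s'p}.$$

*Proof.* By (7) and $\|f_n^*-f\|_p\lesssim D$, the event $f\notin\mathcal C_n$ contributes a negligible amount. So assume $f\in\mathcal C_n$ and put $e_{jk}:=\widetilde\beta_{jk}-\beta_{jk}$. Then $\widetilde\beta_{jk}$ lies between $0$ and $\beta_{jk}$, and
$$|e_{jk}|\le|\beta_{jk}|\ \text{ for all }j,\qquad|e_{jk}|\le\sup_{\mu\in\mathcal C_n}\Big|\int\psi_{jk}\,d\mu-\beta_{jk}\Big|\ \text{ for }2^j\le D.\tag{13}$$

(i) Write $N=N_n(w)$. By (8) and (13), the levels with $2^j\le\min\{D,3\tau/(8\pi)\}$ make a negligible contribution in the supremum norm. All other levels have $2^j\gtrsim T$.

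At those levels, the terms with $|2^{-j}k|>2$ are negligible on $I$ in total, because $|e_{jk}|\lesssim2^{j/2}$ and $\psi$ decays rapidly. The terms with $|2^{-j}k|\le2$ and $2^j\le c_0N$ are negligible by Lemma 5. For the remaining terms we use Lemma 1, together with Hölder's inequality over $O(2^j)$ indices when $r>p$. Their norm is at most a constant times
$$\sum_{2^j>c_0N}2^{j(1/2-1/p)}\Big(\sum_{|k|\le2^{j+1}}|\beta_{jk}|^p\Big)^{1/p}\lesssim\sum_{2^j>c_0N}2^{-js'}\lesssim N^{-s'}.$$
Since $N\le D$, the negligible terms are of smaller order.

(ii) Write $N=\inf_xN_n(w,x)$. For $2^j\le c_0N$, Lemma 5 shows that $\|e_{j\cdot}\|_\infty$ is negligible. Also $\|e_{j\cdot}\|_1\le\|\beta_{j\cdot}\|_1\lesssim2^{j/2}$. As $p>1$, $\|e_{j\cdot}\|_p$ is negligible.

Next, $\|f\|_{s'pq}\lesssim1$. For $r\le p$ this follows from Lemma 1. For $r>p$ it follows, as in [6], from Hölder's inequality applied to $f$ and its finite differences, whose supports have measure $\lesssim M$. By (13), the levels $2^j>c_0N$ therefore contribute $\lesssim N^{-s'}$.

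(iii) Choose $1<\gamma<\min\{2,s-1/r\}$. By Lemma 1,
$$0\le f(x+h)\le f(x)+f'(x)h+C|h|^\gamma\qquad(x,h\in\mathbb R).$$
Optimizing in $h$ gives $|f'|\lesssim f^{1-1/\gamma}$. Hence $w:=cf^{1/\gamma}$ is an envelope for small $c>0$. Apply (i), and note that $N_n(f)\lesssim N_n(w)$ by Lemma 3. □

*Remark 7.* The estimator (6) does not depend on $s,r,q,p,L$ or $w$. With $w\equiv1$, part (ii) gives the rate of Theorem 3 in [6] for $p>1$ and $s>1/r$, without the moment condition assumed there.

## 3. Lower Bound

In this section $\varphi$ satisfies (N2), and $f$ is any density with
$$f\in B^s_{r,q}(L),\qquad f\ge m_0>0\ \text{ on }[-2,2].\tag{14}$$
Define
$$\mathcal B(f):=\{g\in B^s_{r,q}(2L):f/2\le g\le2f\},\qquad\mathcal H:=\{h\in C_c^\infty(\mathbb R;\mathbb R):|h|\le f,\ \|h\|_{srq}\le1\}.$$
We cannot simply add a Meyer wavelet to $f$, since $f$ may vanish on a large set. We shall truncate the wavelet, and then hide the effect of the truncation by a small correction from $\mathcal H$.

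Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Put
$$\Psi_j:=\begin{cases}2^{-j(s+1/2-1/r)}\psi_{j0},&r\le p,\\[2pt]2^{-j(s+1/2)}\sum_{0\le k\le2^{j-2}}\psi_{jk},&r>p,\end{cases}\qquad h_j:=\chi\Psi_j .$$
Every Schwartz seminorm of $\Psi_j-h_j$ is $O(2^{-jm})$ for every $m$. By Lemma 1, for large $j$,
$$\|h_j\|_{srq}\lesssim1,\qquad\|h_j\|_\infty\lesssim2^{-j(s-1/r)},\qquad\|h_j\|_{p,I}\sim2^{-js'}.\tag{15}$$

Define $\varphi_0$ by $\widehat{\varphi_0}(t)=\widehat\varphi(t)\chi(t/(b_1T))$. By (N2) and the inequality $\|u\|_1\lesssim\|\widehat u\|_2+\|\widehat u'\|_2$, we can fix $b_1$ so large that
$$\|\varphi-\varphi_0\|_1\le n^{-2}.\tag{16}$$

**Lemma 8.** *There is a constant $C_0$ with the following property. Let $G$ be entire and real on $\mathbb R$, with*
$$|G(x+iy)|\le n^3e^{b_1T|y|},\qquad\sup_{h\in\mathcal H}\Big|\int hG\Big|\le1 .$$
*If $C_0N_n(f)\le2^j<2C_0N_n(f)$, then $\int h_jG$ is negligible, uniformly in $G$.*

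*Proof.* Write $N=N_n(f)$.

*Step 1: a bound on the real line.* Fix $0<\kappa<\min\{1,s-1/r\}$ and a point $x$ with $f(x)>0$. Put $\rho:=c\min\{1,f(x)\}^{1/\kappa}$. For small $c$, Hölder continuity gives $f\ge\rho$ on $J:=[x-\rho,x+\rho]$. By Cauchy's estimates on $|z-x|\le2$, a Taylor polynomial $P$ of $G$ of degree at most $d\sim D$ satisfies $|G-P|\le1$ on $J$.

Divide $J$ into intervals of length $\ell=\rho/(2d^2)$. A rescaled bump shows that each of them supports a nonnegative $h\in\mathcal H$ with $\int h\gtrsim\ell^m$, where $m$ depends only on $s$. Since $G$ is real, each interval contains a point where $|G|\lesssim\ell^{-m}$. Markov's inequality for polynomials, $\max_J|P'|\le(d^2/\rho)\max_J|P|$, now yields
$$\max_J|P|\le C\ell^{-m}+\tfrac12\max_J|P|.$$
Consequently,
$$\ln|G(x)|\le C_1\Big(\ln D+\ln^+\frac1{f(x)}\Big)\qquad(x\in\mathbb R).$$

*Step 2: growth above $I$.* With $C_2:=\max\{C_1,3,b_1\}$, the continuous function $v:=(\ln|G|-C_1\ln D)^+/C_2$ belongs to $\mathcal V_n(f)$. Let $\widetilde v$ be the right side of (5), extended by $v$ on $\mathbb R$. It is continuous, harmonic off $\mathbb R$, at least $v$ everywhere, and equal to $v$ on $\mathbb R$. Hence it is subharmonic, and it belongs to $\mathcal V_n(f)$. In particular,
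$$\frac1\pi\int\frac{v(t)}{1+t^2}\,dt\le\widetilde v(i)\le N .$$
By (14), $v\lesssim1$ on $[-2,2]$. Splitting the integral in (5) at $|t|=2$ gives $v(x+iy)\lesssim1+N|y|$ for $|x|\le1$. Thus, for some constant $C_0$,
$$|G(x+iy)|\lesssim D^{C_1}e^{C_0N|y|}\qquad(|x|\le1).\tag{17}$$

*Step 3: a contour shift.* Let $2^j\ge C_0N$ and $0\le k\le2^{j-2}$. In the half-strip $|x|\le1$, $y\ge0$, (4) and (17) give
$$|\psi^+_{jk}(z)G(z)|\lesssim D^{C_1}2^{j/2}(1+|2^jx-k|)^{-m}e^{-2^jy}$$
for every $m$. Move the integral $\int_{-1}^1\psi^+_{jk}G$ to the two vertical rays $x=\pm1$. On them $|2^jx-k|\ge2^{j-1}\gtrsim T$, so the integral is negligible. Taking real parts and summing over $k$ shows that $\int_{-1}^1\Psi_jG$ is negligible. Finally, $\int_{-1}^1(\Psi_j-h_j)G$ is negligible by (17). □

**Lemma 9.** *Let $j$ be as in Lemma 8 and $\varepsilon:=D^{-s-1}$. For large $n$ there is $h^*\in\mathcal H$ such that*
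$$\|(h_j-\varepsilon h^*)*\varphi_0\|_1<n^{-2}.$$

*Proof.* Otherwise $h_j*\varphi_0$ lies outside the open, convex, symmetric set
$$\{\varepsilon h*\varphi_0+u:\ h\in\mathcal H,\ \|u\|_1<n^{-2}\}\subset L^1(\mathbb R;\mathbb R).$$
By the Hahn–Banach theorem there is a nonzero real $W\in L^\infty$ such that $G(x):=\int W(y)\varphi_0(y-x)dy$ satisfies
$$\int h_jG\ \ge\ \varepsilon\sup_{h\in\mathcal H}\Big|\int hG\Big|+n^{-2}\|W\|_\infty .$$
Normalize $W$ so that $\int h_jG=\varepsilon$. Then $|\int hG|\le1$ on $\mathcal H$, and $\|G\|_\infty\le2\varepsilon n^2\le n^3$.

The function $G$ is real and has spectrum in $[-b_1T,b_1T]$. It therefore extends to an entire function with $|G(x+iy)|\le n^3e^{b_1T|y|}$. Lemma 8 gives $\varepsilon\lesssim D^{-s-2}$, which is false for large $n$. □

We can now prove the main result.

**Theorem 10.** *Let $\varphi$ satisfy (N2), let $s>1/r$, and let $f$ satisfy (14). For large $n$ there is $g_n\in\mathcal B(f)$ such that every estimator $f_n$ obeys*
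$$\max_{g\in\{f,g_n\}}E_g\|f_n-g\|^p_{p,I}\gtrsim N_n(f)^{-s'p}.\tag{18}$$
*If also (N1) holds and $s>1+1/r$, then, uniformly over $f$ satisfying (14),*
$$\inf_{f_n}\sup_{g\in\mathcal B(f)}E_g\|f_n-g\|^p_{p,I}\ \sim\ \sup_{g\in\mathcal B(f)}E_g\|f^*_n-g\|^p_{p,I}\ \sim\ N_n(f)^{-s'p}.\tag{19}$$

*Proof.* Take $j,\varepsilon,h^*$ from Lemma 9, and put $u:=\eta(h_j-\varepsilon h^*)$ with a small constant $\eta\in(0,1)$. By (14) and (15), $|u|\le f/4$ and $\|u\|_{srq}\le L/2$. Lemma 9 and (16) give
$$\Big|\int u\Big|\le\|u*\varphi\|_1\le2n^{-2}.$$
Hence $g_n:=(f+u)/(1+\int u)$ belongs to $\mathcal B(f)$, and $\|(g_n-f)*\varphi\|_1\lesssim n^{-2}$. The laws of the sample under $f$ and $g_n$ thus have total variation distance $\Delta\lesssim1/n$.

On the other hand, (15) and $2^j\sim N_n(f)\le D$ show that
$$\delta:=\|g_n-f\|_{p,I}\ge c2^{-js'}-C\varepsilon-Cn^{-2}\gtrsim N_n(f)^{-s'}.$$
The events $\{\|f_n-f\|_{p,I}<\delta/2\}$ and $\{\|f_n-g_n\|_{p,I}<\delta/2\}$ are disjoint. So the left side of (18) is at least $(\delta/2)^p(1-\Delta)/2$, which proves (18).

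By Lemma 3, $N_n(g)\sim N_n(f)$ for $g\in\mathcal B(f)$. Theorem 6(iii) then gives (19). □

Next we turn to linear estimators, that is, those of the form $f_n=n^{-1}\sum_l\mathbf K_n(\cdot,Y_l)$ with a deterministic kernel $\mathbf K_n$. They include the estimator of [6].

Fix a smooth density $f_0$ supported in $[-3,3]$ and positive on $[-2,2]$. Let $\mathcal I$ be the set of densities in $B^s_{r,q}(2L)$ that are supported in some interval of length $6$.

**Theorem 11.** *Let $\varphi$ satisfy (N2), $s>1/r$ and $L\ge\|f_0\|_{srq}$. Let $f_n$ be linear, with $\sup_{g\in\mathcal I}E_g\|f_n-g\|^p_{p,I}\lesssim1$. Then every $f$ satisfying (14) has*
$$\sup_{g\in\mathcal B(f)}E_g\|f_n-g\|_{p,I}^p\gtrsim(\ln n)^{-s'p/\alpha}.$$

*Proof.* Write $\|\cdot\|=\|\cdot\|_{p,I}$ and $\mathcal Ah:=\int\mathbf K_n(\cdot,y)(h*\varphi)(y)dy$. For $g\in\mathcal I$, Jensen's inequality gives $\|\mathcal Ag\|\lesssim1$. Conditioning on $Y_1$ also gives
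$$E_g\|\mathbf K_n(\cdot,Y_1)-\mathcal Ag\|\le nE_g\|f_n-\mathcal Ag\|\lesssim n .$$
Apply this to all translates of $f_0$. Since $f_0*\varphi$ is bounded below on some interval, we obtain $\int_k^{k+1}\|\mathbf K_n(\cdot,y)\|dy\lesssim n$ uniformly in $k$.

Choose $b_1T\le2^j<2b_1T$. Then $\Psi_j*\varphi_0=0$, and (16) yields
$$\|\mathcal A\Psi_j\|\lesssim n\sum_k\sup_{[k,k+1]}|\Psi_j*\varphi|\le n\big(\|\Psi_j*\varphi\|_1+\|\Psi_j'*\varphi\|_1\big)\lesssim T/n .$$

By a smooth partition of unity, write $\Psi_j-h_j=\sum_k\Theta_k$ with $\operatorname{supp}\Theta_k\subset[k-1,k+1]$. Fix an integer $m>s$ and put $\varepsilon_k:=\|\Theta_k\|_{C^m}$. Then $\sum_k\varepsilon_k$ is negligible. If $\varepsilon_k>0$ and $c$ is a small constant, $f_0(\cdot-k)+c\Theta_k/\varepsilon_k$ is a bounded multiple of a member of $\mathcal I$. Hence $\|\mathcal A\Theta_k\|\lesssim\varepsilon_k$, and $\|\mathcal Ah_j\|$ is negligible. So is $\int h_j$, because $\int\Psi_j=0$.

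If the risk at $f$ exceeds $1$, there is nothing to prove. Otherwise $\|\mathcal Af\|\lesssim1$. For small $\eta>0$, the density $g:=(f+\eta h_j)/(1+\eta\int h_j)$ belongs to $\mathcal B(f)$, and $\|\mathcal Ag-\mathcal Af\|$ is negligible. By (15),
$$\|\mathcal Ag-g\|+\|\mathcal Af-f\|\ge\|g-f\|-\|\mathcal Ag-\mathcal Af\|\gtrsim T^{-s'}.$$
Each risk is at least the $p$th power of the norm of the bias, so the theorem follows. □

*Remark 12.* If $\alpha\le1$, then $T\le N_n(f)\le2T$ for all $f$. For any $\alpha$, (5) gives $N_n(f)\sim T$ at a fixed $f$ with $\int\ln^+(1/f)(1+x^2)^{-1}dx<\infty$. The Cauchy density used in [6] is of this kind. In these cases the classical rate is also a local lower bound.

## 4. Supports and Tails

Let $U\supset(-3,3)$ be open, and put $d_U(x):=\min\{1,\operatorname{dist}(x,\mathbb R\setminus U)\}$. Let $R_n(U)$ denote the minimax value of $E\|f_n-f\|^p_{p,I}$ over the densities in $B^s_{r,q}(L)$ that vanish outside $U$.

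**Theorem 13.** *Let $\varphi$ satisfy (N1) and (N2), let $s>1+1/r$, and let $L\ge L_0(s,r,q)$. Uniformly over open sets $U\supset(-3,3)$,*
$$R_n(U)\sim N_n(d_U)^{-s'p},$$
*and $f_n^*$ attains this rate. The lower bound needs only (N2) and $s>1/r$.*

*Proof.* If $f$ vanishes outside $U$, the envelope $cf^{1/\gamma}$ from the proof of Theorem 6(iii) is at most $d_U$. Theorem 6(i) with $w=d_U$ gives the upper bound.

For the lower bound, fix an integer $m>s$ and define
$$f_U(x):=c_U\int_U\frac{d_U(y)^m}{(1+y^2)^2}\,\chi\Big(\frac{2(x-y)}{d_U(y)}\Big)dy,$$
where $c_U\sim1$ makes $f_U$ a density. It vanishes outside $U$, and $\|f_U\|_{srq}\lesssim\|f_U\|_{W^m_r}\lesssim1$. The cutoff equals $1$ when $|y-x|\le d_U(x)/5$. Hence
$$\frac{d_U(x)^{m+1}}{(1+x^2)^2}\lesssim f_U(x)\lesssim\frac1{(1+x^2)^2}.\tag{20}$$
In particular $f_U\gtrsim1$ on $[-2,2]$, and $N_n(f_U)\lesssim N_n(d_U)$ by Lemma 3. Apply (18) to $f_U$, with $L/2$ in place of $L$. □

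To compute resolutions, put $H:=\Lambda/T=(\ln n)^{1-1/\alpha}$. Let $\Gamma_J$ be the Green function, with pole at infinity, of the complement of a compact interval $J$, extended by zero on $J$. Thus $\Gamma_{[-1,1]}(z)=\ln|z+\sqrt{z^2-1}|$. The next lemma shows that it suffices to work in a disc of radius $3H$.

**Lemma 14.** *Let $\alpha>1$. Let $v\le\Lambda$ be subharmonic in $|z|<3H$, with $v\le\ln^+(1/w)$ on $(-3H,3H)$. Then $N_n(w)\ge v(i)/3$.*

*Proof.* Put $v_1:=v+\Lambda(y^2-x^2)/H^2$. On the boundary of the rectangle $|x|\le2H$, $|y|\le H$, one has $v_1<3T|y|$. Let $v_2$ equal $\max\{v_1,3T|y|\}$ in the rectangle and $3T|y|$ outside it. Then $v_2$ is subharmonic, $v_2/3\in\mathcal V_n(w)$, and $v_2(i)\ge v(i)$. □

When the components of $U$ are not too short, the resolution is $\ln n$ times an escape probability. Such harmonic measures of slit domains are classical; see [19] and [14].

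**Proposition 15.** *Let $\alpha>1$.*

(i) *Suppose that each $x\in\overline U$ lies in a closed interval of length $K^{-1}(1+|x|)^{-K}$ whose interior is in $U$, for a fixed $K\ge1$. Let $\omega(z)$ be the probability that planar Brownian motion started at $z$ reaches the circle of radius $3H$ about the origin before hitting $\overline U$. Then*
$$N_n(d_U)\sim\omega(i)\ln n .$$

(ii) *For $w(x)=e^{-|x|^\sigma}$ with $\sigma>0$,*
$$N_n(w)\sim\begin{cases}(\ln n)^{1/\alpha},&\sigma\le\alpha/(\alpha-1),\\ (\ln n/\ln\ln n)^{1-1/\sigma},&\sigma>\alpha/(\alpha-1).\end{cases}$$

*Proof.* (i) Lemma 14 with $v=\Lambda\omega$ gives the lower bound.

Conversely, let $v\in\mathcal V_n(d_U)$ and $x\in\overline U$ with $|x|\le3H$. Take the interval in the hypothesis and remove the fraction $\Lambda^{-2}$ of it at each end. On the resulting interval $J$ we have $v\le C\ln\Lambda$. By the maximum principle, $v\le C\ln\Lambda+2\Lambda\Gamma_J$ in the ellipse $\{\Gamma_J\le1\}$. Since $\Gamma_J(x)\lesssim1/\Lambda$, we get $v(x)\lesssim\ln\Lambda$.

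The maximum principle in the slit disc now gives $v(i)\le C\ln\Lambda+4\Lambda\omega(i)$. After taking the supremum, the first term can be absorbed because $N_n(d_U)\ge T$.

(ii) Put $\alpha':=\alpha/(\alpha-1)$. If $\sigma\le\alpha'$, then (5) gives
$$N_n(w)\le T+\int\frac{\min\{1+|t|^{\alpha'},\Lambda\}}{1+t^2}dt\lesssim T.$$

If $\sigma>\alpha'$, put $R:=(\Lambda/\ln\Lambda)^{1/\sigma}$ and $\Gamma:=\Gamma_{[-R,R]}$. Then $\ln(H/R)\sim\ln\Lambda$. Lemma 14 with $v=cR^\sigma\Gamma$ gives $N_n(w)\gtrsim R^{\sigma-1}$.

Conversely, each $v\in\mathcal V_n(w)$ satisfies $v\le CR^\sigma(1+\Gamma)$ in $|z|\le H$, by the maximum principle. The same bound holds on the rest of $\mathbb R$, where $v\le\Lambda$. In (5), use this bound for $|t|>R$, and use $v(t)\le|t|^\sigma$ for $|t|\le R$. The result is $v(i)\lesssim T+R^{\sigma-1}\lesssim R^{\sigma-1}$. □

A bounded interval has $\omega(i)\sim1/\ln H$, so its resolution is of order $\ln n/\ln\ln n$. This and part (ii) give rates of the type found in [7, 8]. By Theorem 10, when $s>1+1/r$ they are local rates at each corresponding density satisfying (14).

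We now come to supports of finite measure. For $\lambda>0$, put $\delta_k:=e^{-\lambda|k|}/4$ and
$$U_*:=(-3,3)\cup\bigcup_{k\ne0}(k-k^{-2},k+k^{-2}),\qquad U_\lambda:=(-3,3)\cup\bigcup_{k\in\mathbb Z}(k-\delta_k,k+\delta_k).$$
The closures of all these sets have finite measure.

**Theorem 16.** (i) *For every $\alpha>0$, $N_n(d_{U_*})\sim(\ln n)^{1/\alpha}$.*

(ii) *Let $\alpha>1$, and let $\theta\in(0,1)$ solve $\lambda\theta\tan(\pi\theta/2)=\pi$. Then*
$$N_n(d_{U_\lambda})\sim(\ln n)^{1-\theta+\theta/\alpha}.$$

*Proof.* (i) Let $P(z):=a_0(z^2-1/4)\sin\pi z$, with $a_0$ large. Its zeros are simple and form the set $Z=\mathbb Z\cup\{\pm1/2\}$. With an absolute constant $c>0$,
$$|P(z)|\ge c\,a_0(1+|z|^2)\min\{1,\operatorname{dist}(z,Z)\}\,e^{\pi|y|}.\tag{21}$$
Thus $\Sigma:=P^{-1}([-1,1])$ lies in the discs of radius $1/8$ around $Z$. By Rouché's theorem, $P$ takes each value in $[-1,1]$ exactly once in each disc. Symmetry under conjugation forces $\Sigma\subset\mathbb R$. For large $a_0$, (21) also gives $d_{U_*}(x)\gtrsim(1+x^2)^{-1}$ on $\Sigma$.

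The function $u:=\Gamma_{[-1,1]}\circ P$ is continuous, vanishes on $\Sigma$, and is harmonic elsewhere. It satisfies $u\ge\pi|y|-C$. For $v\in\mathcal V_n(d_{U_*})$, consider
$$v+2\ln|S|-(T+2)u/\pi .$$
This function is subharmonic off $\Sigma$, bounded above, and at most a constant $C$ on $\Sigma$. Since $\Sigma$ is nonpolar, the extended maximum principle shows that it is at most $C$ everywhere. Hence $v(i)\lesssim T$.

(ii) For $0<\vartheta<1$, put
$$V_\vartheta(z):=\int_{\mathbb R}\ln|1-z/t|\,|t|^{\vartheta-1}dt .$$
This function is homogeneous of degree $\vartheta$, symmetric in both axes, and harmonic off $\mathbb R$. Its value at $i$ is $\pi/(\vartheta\sin(\pi\vartheta/2))$. Therefore
$$V_\vartheta(\rho e^{\pm i\xi})=\frac{\pi\rho^\vartheta\cos(\vartheta(\xi-\pi/2))}{\vartheta\sin(\pi\vartheta/2)}\qquad(0\le\xi\le\pi).$$
In particular $V_\vartheta(z)\sim|z|^\vartheta$. On $\mathbb R$ it equals $\lambda(\vartheta)|x|^\vartheta$, where $\lambda(\vartheta):=(\pi/\vartheta)\cot(\pi\vartheta/2)$. The function $\lambda(\cdot)$ decreases from $\infty$ to $0$, and $\lambda(\theta)=\lambda$.

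We move the mass of this potential to the intervals $J_k:=[k-\delta_k/2,k+\delta_k/2]$. Let $p_k:=\ln(\delta_k/4)+\Gamma_{J_k}$, which is the logarithmic potential of the arcsine law on $J_k$. Define
$$m_k:=\int_{k-1/2}^{k+1/2}|t|^{\vartheta-1}dt,\qquad q_k(z):=m_kp_k(z)-\int_{k-1/2}^{k+1/2}\ln|z-t|\,|t|^{\vartheta-1}dt,$$
and $u_\vartheta:=V_\vartheta+\sum_kq_k$.

For $|z-k|\ge1/2$ one has $|q_k(z)|\lesssim m_k/|z-k|$. For $|z-k|<1/2$ one has $q_k=m_kp_k+O(1)$. Since $m_k\sim(1+|k|)^{\vartheta-1}$, Hölder's inequality gives
$$\sup_z\sum_k\frac{m_k}{1+|z-k|}<\infty .$$
The series for $u_\vartheta$ converges locally uniformly. Its Laplacian shows that $u_\vartheta$ is subharmonic, and harmonic off $\bigcup_kJ_k$. Moreover, $m_k|k|=|k|^\vartheta+O(1)$, and $p_k(x)=-\lambda|k|+O(1)$ for $|x-k|\le\delta_k$. These estimates give
$$\begin{aligned}&u_\vartheta\le V_\vartheta+C&&\text{on }\mathbb C,\\&u_\vartheta\ge V_\vartheta-C&&\text{where }\operatorname{dist}(z,\mathbb Z)\ge1/2,\\&u_\vartheta=(\lambda(\vartheta)-\lambda)|k|^\vartheta+O(1)&&\text{on }[k-\delta_k,k+\delta_k].\end{aligned}\tag{22}$$

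For the lower bound, note that $u_\theta\le C$ on $U_\lambda$. For small $c>0$, the function
$$v:=c\Lambda H^{-\theta}(u_\theta-C)^+$$
vanishes on $U_\lambda$ and is at most $\Lambda$ in $|z|<3H$. By (22), $v(iy_0)\gtrsim\Lambda H^{-\theta}$ for a fixed large $y_0$. Take the Poisson modification of $v$ in $|z-iy_0|<y_0-1/2$. Harnack's inequality and Lemma 14 give $N_n(d_{U_\lambda})\gtrsim\Lambda H^{-\theta}$.

For the upper bound, fix $\vartheta\in(0,\theta)$ so close to $\theta$ that $H^{\theta-\vartheta}\le T$. Let $Q$ be the square $|x|,|y|<R$, where $R\in(\mathbb Z+1/2)\cap[H,H+1)$. Every $v\in\mathcal V_n(d_{U_\lambda})$ satisfies $v\le3\Lambda$ on $\partial Q$, and $v\le C(1+|k|)$ on $J_k$. Since $\lambda(\vartheta)>\lambda$, (22) shows that
$$v\le C'\Lambda H^{-\theta}(u_\theta+C')+C'H^{1-\vartheta}(u_\vartheta+C')$$
on the boundary of $Q\setminus\bigcup_kJ_k$, for a large constant $C'$. By the maximum principle this also holds at $i$. Thus
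$$v(i)\lesssim\Lambda H^{-\theta}+H^{1-\vartheta}\lesssim\Lambda H^{-\theta}=(\ln n)^{1-\theta+\theta/\alpha}.\qquad\square$$

As $\lambda$ runs over $(0,\infty)$, the exponent in (ii) takes every value in $(1/\alpha,1)$.

Our last result concerns the global risk used in [6]. It shows that a bound on the measure of the support and a bound on its diameter have different consequences.

**Corollary 17.** *Let $\varphi$ satisfy (N1) and (N2), and let $s>1/r$ and $1<p<\infty$.*

(i) *For every $M>0$ and all sufficiently large $L$,*
$$\inf_{f_n}\sup_{f\in B^s_{r,q}(L,M)}E\|f_n-f\|_p^p\sim(\ln n)^{-s'p/\alpha}.$$
*The lower bound also holds for $p=1$. It persists when the support is known to lie in a suitable fixed closed set of measure $M$.*

(ii) *Let $\alpha>1$ and $L\ge\|f_0\|_{srq}$. On the class $\mathcal I$ of Theorem 11,*
$$\inf_{f_n}\sup_{f\in\mathcal I}E\|f_n-f\|_p^p\sim\Big(\frac{\ln\ln n}{\ln n}\Big)^{s'p},\qquad\inf_{f_n\ \mathrm{linear}}\sup_{f\in\mathcal I}E\|f_n-f\|_p^p\gtrsim(\ln n)^{-s'p/\alpha}.$$

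*Proof.* (i) The upper bound is Theorem 6(ii) with $w\equiv1$. Theorems 13 and 16(i) give the lower bound for $M=|\overline{U_*}|$. Rescaling the observations preserves (N1), (N2) and $\alpha$, so every $M>0$ is covered.

(ii) Each $f\in\mathcal I$ satisfies $f\lesssim w^2$ for an envelope $w$ supported in an interval $J$ of length $8$. Uniformly in the position of $J$,
$$\max_{|z|\le3H}\Gamma_J\lesssim\Gamma_J(i)\ln H .$$
Lemma 14, applied to a multiple of $\Gamma_J$ and to all translates of $w$, gives $\inf_xN_n(w,x)\gtrsim\Lambda/\ln\Lambda$. Theorem 6(ii) yields the upper bound.

If $v\in\mathcal V_n(f_0)$, the maximum principle gives $v\le C+C\Lambda\Gamma_{[-2,2]}/\ln H$ in $|z|\le H$. Hence $N_n(f_0)\lesssim\Lambda/\ln\Lambda$. Since $\mathcal B(f_0)\subset\mathcal I$, (18) gives the matching lower bound.

Finally, a linear estimator either has maximal risk above $1$ on $\mathcal I$, or is covered by Theorem 11 with $f=f_0$. □

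*Remark 18.* By (20), the densities used for the lower bound in (i) satisfy the condition $\|x^2f\|_\mu\le A$ of [6] when $A$ is large. So for $s>1/r$ and large $L,A$, Theorem 3 of [6] is optimal on its own class, including the case $r>p$, when $|\operatorname{supp}f|$ means Lebesgue measure. This is related to Kargaev's sets of finite measure whose indicators have a spectral gap [20]. Here Lemma 9 replaces an explicit construction and also controls smoothness.

## 5. Concluding Remarks

For $s>1+1/r$, Theorem 10 describes the local difficulty of severely ill-posed deconvolution by the single quantity $N_n(f)$. When $\alpha\le1$ it always has the classical order. When $\alpha>1$ it depends on where $f$ is small, and Theorem 16 shows that finiteness of the measure of the support does not determine it.

These results are consistent with the worst-case optimality of linear estimators in [6]. They also show that nonlinear estimation is needed to attain the local rates simultaneously when $\alpha>1$. A linear estimator with bounded risk on a large Besov ball cannot improve on the resolution $(\ln n)^{1/\alpha}$ near any $f$ satisfying (14). The estimator (6) reaches $N_n(f)$ by using positivity.

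Some questions remain. For $1/r<s\le1+1/r$, the lower bound is expressed by $N_n(f)$, but the upper bound uses a Lipschitz envelope, and we do not know whether the two can always be matched. We have not determined sharp constants or the global $L^p(\mathbb R)$ rate for an arbitrary support. Finally, each coefficient in (6) requires two convex programs over probability measures, whose numerical treatment is not studied here.
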